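# Quantile-Regret of Anytime Restart Algorithms: Tight Bounds and the Power of a Random Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with infinitely many arms, the $\rho$-regret compares an algorithm with the $(1-\rho)$-th quantile of the mean reward of a randomly drawn arm. We determine how small it can be for *restart algorithms*. These are anytime algorithms that run in phases of data-dependent length and try at most $M$ fresh arms in each phase. They pass on nothing they have observed, not even the elapsed time.

Let $L(T)=\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots$. For fixed $M$ and $\rho$, and rewards in $[0,1]$, the optimal worst-case $\rho$-regret has order $T/L(T)^2$ if the phases may share a random seed, and order $T/L(T)$ if they may not. A seed that is independent of the data thus squares the regret per pull. The upper bounds hold at every horizon, and the lower bounds at infinitely many. With a seed, the optimal constant is asymptotic to $\ln^2(1/(\rho M))$ as $\rho M\to0$. We also show that a restart algorithm with $\rho$-regret $T^{1/2+o(1)}$ must allow logarithmically many arms per phase. For small $\rho$, the constant in this bound matches the sample size of the QRM1 algorithm of Roy Chaudhuri and Kalyanakrishnan (2018).

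## 1 INTRODUCTION

When a stochastic bandit has more arms than can ever be pulled, and nothing is known about their structure, no algorithm can compete with the best arm. Roy Chaudhuri and Kalyanakrishnan (2018) proposed competing with a quantile of the arms' means instead. Their algorithms, QRM1 and QRM2, attain quantile-regret polynomially smaller than the horizon $T$, which they need not know. Both maintain a growing pool of arms.

A much older alternative is to hold one arm, play it for as long as it looks promising, and then forget it (Herschkorn et al., 1996). Roy Chaudhuri and Kalyanakrishnan compare QRM2 with such policies experimentally. They close by suggesting that these policies should admit finite-time quantile-regret bounds, and by proposing versions with a larger but constant memory. We determine how far this programme can go for anytime policies that forget everything between batches of arms.

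**Problem Definition.** An instance consists of a set of arms $\mathcal A$ and a sampling distribution $P_{\mathcal A}$. Arm $a$ yields i.i.d. rewards in $[0,1]$ with mean $\mu_a$. An algorithm obtains arms by independent draws from $P_{\mathcal A}$, and observes nothing about them except their rewards. For $\rho\in(0,1)$, let $\mu_\rho=\max\{x:\Pr_{a\sim P_{\mathcal A}}\{\mu_a\ge x\}\ge\rho\}$. If $a_t$ is the arm pulled at time $t$, the $\rho$-regret is

$$R_T(\rho)=T\mu_\rho-\sum_{t=1}^T\mathbb E[\mu_{a_t}].$$

A *restart algorithm* draws a *seed*, independently of the instance, and then runs phases $i=1,2,\dots$ under the following rules.

- A phase pulls only arms that it has itself drawn.
- A phase makes at least one pull and decides for itself when to end, if ever.
- The decisions of phase $i$ depend only on $i$, the seed, private coins, and the rewards seen in that phase.

The algorithm has *width* $M$ if each phase draws at most $M$ arms. More generally, it has width $M(\cdot)$, a non-decreasing function, if the first $s$ pulls of each phase use only its first $M(s)$ draws. It is *seedless* if the seed is constant; private coins are still allowed. There is no limit on computation, or on memory within a phase. The algorithm may know $\rho$, but not $T$.

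We write $\overline R_T(\rho)$ for the supremum of $R_T(\rho)$ over all instances. Our lower bounds use only the class $\mathcal X_\rho$ of Bernoulli instances in which a highest mean exists and is drawn with probability at least $\rho$. On this class, $\rho$-regret equals conventional regret. We denote the supremum over it by $R^{\mathcal X}_T(\rho)\le\overline R_T(\rho)$.

Let $L(t)=1$ for $1\le t\le e$, and $L(t)=\ln t\cdot L(\ln t)$ for $t>e$. Thus $L(t)$ is the product of all iterated logarithms of $t$ that exceed 1. For constant width $M$, put

$$p=1-(1-\rho)^M,\qquad \Lambda=\ln\frac1p,\qquad c^\star(\rho,M)=\inf\ \limsup_{T\to\infty}\frac{\overline R_T(\rho)\,L(T)^2}{T},$$

where the infimum is over restart algorithms of width $M$.

**Contributions.** Our main result is that $c^\star(\rho,M)=\Theta(\Lambda+\Lambda^2)$ with absolute constants, and that $c^\star(\rho,M)\sim\Lambda^2$ as $\Lambda\to\infty$.

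1. In Section 3.1, we construct a restart algorithm of any constant width, SWEEP. It is not given $\rho$, and it has $\overline R_T(\rho)=O(T/L(T)^2)$ for every fixed $\rho$.
2. In Section 3.2, we prove the matching lower bound. In particular, no restart algorithm of constant width has worst-case $\rho$-regret $O(T/\ln^{2+\epsilon}T)$ for any $\epsilon>0$.
3. In Section 3.3, we show that the seed is essential. Without it, the optimal order at constant width is $T/L(T)$.
4. In Section 3.4, we show that worst-case $\rho$-regret $O(T^\alpha)$ requires $\limsup M(T)/\ln T\ge(1-\alpha)/\ln\frac1{1-\rho}$.
5. In Section 3.5, we show that at constant width, any rate of smaller order than $T/L(T)^2$ already fails on a single fixed instance.

## 2 RELATED WORK

We group earlier work by what an algorithm is allowed to remember.

**1. Unrestricted memory.** Given $\rho$, QRM1 has $\rho$-regret $O(\rho^{-1}+\sqrt{(T/\rho)\log(\rho T)})$. Without $\rho$, QRM2 has exponent $0.674$ in $T$ (Roy Chaudhuri and Kalyanakrishnan, 2018). For bandits with many optimal arms, Zhu and Nowak (2020) find the Pareto-optimal exponents when the number of such arms is unknown. De Heide et al. (2021) give gap-dependent bounds, and Ji et al. (2026a) give minimax bounds up to logarithmic factors. Ji et al. (2026b) remove these factors when the number of optimal arms is known. For fixed $\rho$, the unrestricted problem therefore has exponent $1/2$, far below our lower bounds.

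**2. Few arms, with something carried over.** Roy Chaudhuri and Kalyanakrishnan (2019) obtain quantile-regret with exponent about $0.81$ using $M\ge2$ stored arms, one of which is forwarded between phases. For $K$ arms of which $A\le K/2$ are optimal, Ji et al. (2026b) obtain regret $O(\sqrt{KT/A})$ using $O(K/A)$ fresh arms per phase and one retained arm. Neither is a restart algorithm. Our lower bound shows that, in the infinite-armed model, an anytime scheme with boundedly many arms per phase must carry something over to obtain any exponent below 1.

**3. Policies without memory.** The non-stationary policy of Herschkorn et al. (1996) plays the $i$-th arm until it fails $i$ times in a row. It is a seedless restart algorithm of width 1, and it maximises the long-run average reward on Bernoulli instances. Peköz (2003) studies the same criterion for more general rewards. Berry et al. (1997) bound the regret of non-recalling strategies when the horizon and the distribution of means are known. To our knowledge, the published literature contains no minimax quantile-regret bound for anytime restart algorithms.

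**4. Related techniques.** The closest argument to our lower bound is that of Gore and Kalyanakrishnan (2026). They rule out polylogarithmic regret for asynchronous local index policies on finite bandits by observing that the suboptimal arms replay a smaller instance on a slower clock. One link of our chain in Lemma 3.4 rests on a similar observation. We use a change of measure where they use a pathwise embedding, and we join an unbounded number of links.

Randomly shifting a geometric schedule is a standard device in on-line search (Kao et al., 1996), where it improves a constant factor. That shared and private randomness can differ under imperfect recall goes back to Kuhn (1953). The function $G$ below is the generalised logarithm of Clenshaw and Olver (1984), up to a shift.

## 3 QUANTILE-REGRET OF RESTART ALGORITHMS

A restart algorithm cannot remember that it has seen a good arm. It can favour good arms only by staying with them longer. Both our bounds measure these stays on the scale

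$$G(t)=\int_1^t\frac{ds}{sL(s)},\qquad t\ge1.$$

The function $L$ is continuous, non-decreasing and unbounded. We need three further facts.

**Lemma 3.1.**

*(i) $G(e^t)=1+G(t)$ for $t\ge1$. In particular, $G$ maps $[1,\infty)$ onto $[0,\infty)$.*

*(ii) $L(t)/\ln^3t$ is non-increasing for $t\ge e$. Hence $L(t)\le\ln t\,(\ln\ln t)^3$ for $t\ge e^e$, and $L(te^s)/L(t)=1+O(|s|/\ln t)$ for $t\ge e^2$ and $|s|\le\frac12\ln t$.*

*(iii) For each $\epsilon\in(0,1)$, $G(t)-G(t^\epsilon)\to0$ as $t\to\infty$.*

*Proof.* For (i), note that $G(e)=1$ and substitute $s=e^u$, using $L(e^u)=uL(u)$.

For (ii), let $\ln_1t,\dots,\ln_Jt$ be the iterated logarithms that exceed 1. All but the last exceed $e$. Outside a discrete set of points,

$$\frac{d\ln L}{d\ln t}=\sum_{j=1}^J\frac1{\ln_1t\cdots\ln_jt}\le\frac1{\ln t}\Big(\frac e{e-1}+1\Big)<\frac3{\ln t}.$$

For (iii), when $t$ is large the difference is at most $\ln t/L(t^\epsilon)=1/(\epsilon L(\epsilon\ln t))$. □

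### 3.1 With a seed: upper bound

Fix $\beta\in(0,1/2)$ and let $D(z)=G^{-1}(\beta z)$ for $z\ge0$, so that

$$D'(z)=\beta\,D(z)\,L(D(z)).\tag{1}$$

Algorithm 1 repeatedly sweeps an acceptance threshold downwards. An accepted arm is played for a time that falls steeply with the threshold, and each sweep is vastly longer than the one before.

Appreciable regret arises only if a sweep uses up its allowance for the top arms shortly before time $T$. The loss is then of order $1/L(T)$ per pull. The seed shifts the schedule so that this coincidence has probability of order $1/L(T)$.

---

**Algorithm 1** SWEEP

**Require:** width $M$, and $\beta\in(0,1/2)$.

Draw the seed $\xi$ uniformly from $[0,1]$.

**for** $z=1+\xi,\ 2+\xi,\ \dots$ (a *sweep*) **do**

- Set $n=\lceil\ln D(z+1)\rceil^3$.
- **for** $\theta=1,\ 1-\frac1n,\ \dots,\ -1+\frac1n$ (a *block*), run $n^3$ phases of the following form.
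  - *Test.* Draw $M$ arms and pull each $n^3$ times.
  - *Exploit.* If the highest empirical mean is at least $\theta$, pull an arm attaining it $\big\lceil n^{-3}\big(D(z+\theta)-D(z+\theta-\frac1n)\big)\big\rceil$ more times.

---

The seed and the phase number determine $z$ and $\theta$, so SWEEP is a restart algorithm of width $M$. Its analysis reduces to the following inequality.

**Lemma 3.2.** *Let $p=e^{-\Lambda}\in(0,1)$, and let $\Phi:[0,\infty)\to[p,1]$ be measurable. Put $U(v)=\int_0^v\Phi(s)e^{-s}ds$ and $\psi(v)=ve^{-v}/U(v)$. Then $\psi\le1/p$, $\int_0^\infty\psi\le\pi^2/(6p)$, and*

$$\int_0^\infty\psi(v)\,(\Phi(v)-p)\,dv\ \le\ J(\Lambda):=\min\Big\{\frac{\pi^2}6(e^\Lambda-1),\ \frac{\Lambda^2}4+\frac{\pi^2}3\Big\}.$$

*Proof.* Since $U(v)\ge p(1-e^{-v})$, we have $\psi(v)\le v/(p(e^v-1))$. This gives both bounds on $\psi$ and, as $\Phi-p\le1-p$, the first term of the minimum.

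For the second term, write $U(\infty)=e^{-v_0}$ with $v_0\in[0,\Lambda]$. By Fubini's theorem,

$$\int_0^\infty\psi\,\Phi=\int_0^\infty v\,\frac{U'(v)}{U(v)}\,dv=\int_0^\infty\ln\frac{U(\infty)}{U(v)}\,dv.$$

For $v\le v_0$, the last integrand is at most $\Lambda-v_0-\ln(1-e^{-v})$. For $v>v_0$, we have $U(v)\ge e^{-v_0}-e^{-v}$, so the integrand is at most $-\ln(1-e^{-(v-v_0)})$. Since $-\int_0^\infty\ln(1-e^{-v})\,dv=\pi^2/6$, the total is at most $v_0(\Lambda-v_0)+\pi^2/3\le\Lambda^2/4+\pi^2/3$. □

**Theorem 3.3.** *[Upper bound] For every fixed $M\ge1$, $\beta\in(0,1/2)$ and $\rho\in(0,1)$, SWEEP satisfies*

$$\overline R_T(\rho)\le\big(J(\Lambda)+o(1)\big)\frac{T}{\beta^2L(T)^2}.$$

*Proof.* We take $T$ large. All asymptotic notation depends only on $M$, $\beta$ and $\rho$; in particular, it is uniform in the instance and the seed. Put

$$y=\mu_\rho,\qquad \ell=\beta L(T),\qquad\gamma=16/\ln^3T,\qquad w=4\ln\ln T.$$

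The *gap* of a pull of arm $a$ is $y-\mu_a$. Let $Z$ be the highest true mean among the $M$ arms of a phase, and let $F(x)=\Pr\{Z\ge x\}$. Then $\Phi(v)=F(y-v/\ell)$ is non-decreasing and lies in $[p,1]$ for $v\ge0$. Define $U$ and $\psi$ from $\Phi$ as in Lemma 3.2. By Lemma 3.1(ii), $\gamma\ell\to0$.

*Step 1: negligible terms.* Phases with $\theta\le0$ always exploit, so sweep $z$ lasts at least $D(z)-D(z-1)$ pulls. Since $D(\xi)<2$, sweep $z$ can begin within the horizon only if $D(z-1)\le2T$. There are $O(G(2T))=O(\ln\ln T)$ such sweeps. By Lemma 3.1(ii), a loss of $O(\gamma T)$ in each of them adds up to $o(T/L(T)^2)$. We call such losses *negligible*.

For each of these sweeps, either $D(z+1)<e$, or

$$G(\ln D(z+1))=\beta(z+1)-1\le G(2T)-(1-2\beta).$$

As $\beta<1/2$, Lemma 3.1(iii) gives $n=T^{o(1)}$. The test pulls are therefore negligible. So is the last exploitation pull of each phase, which lets us ignore the ceiling in upper bounds. A sweep with $D(z+1)<\sqrt T$ is negligible altogether. In every other sweep, $2/n\le\gamma$.

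Imagine each sweep run to completion. Call it *clean* if both of the following hold:

- every empirical mean is within $1/n$ of the true mean;
- in every block, for each $x\in\{\theta-\frac1n,\ \theta+\frac1n,\ y\}$, the fraction of phases with $Z\ge x$ is within $1/n$ of $F(x)$.

By Hoeffding's inequality, a sweep is unclean with probability at most $4n(Mn^3+3)e^{-2n}$. Ignoring ceilings, it has at most $D(z+1)\le e^n$ exploitation pulls. The expected loss from unclean sweeps is thus negligible.

*Step 2: a clean sweep.* Associate with block $\theta$ the interval $I=(\theta-\frac1n,\theta]$. If a fraction $f$ of its phases exploit, they make $f\int_ID'(z+x)\,dx$ exploitation pulls, apart from rounding up. Write points as

$$x=y-2\gamma-v/\ell,$$

and call $v$ the *depth* of $x$. Call a phase *costly* if it exploits and has $Z<y$. Cleanness gives the following for every $x\in I$, with $v$ its depth.

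(a) An exploited arm has mean at least $\max\{\theta-\frac1n,\ Z-\frac2n\}$. Its gap is therefore at most $3\gamma+v/\ell$, and at most $\gamma$ unless the phase is costly.

(b) A costly phase has $\theta-\frac1n\le Z<y$. So if $v\ge0$, the fraction of costly phases is at most
$$c(v):=\Phi(v+3\gamma\ell)-p+\gamma\le1.$$

(c) A phase with $Z\ge\theta+\frac1n$ exploits. So the fraction of phases that exploit is at least $F(x+\gamma)-\gamma$.

Let $\mathcal D(s)=D(z+y-\gamma-s/\ell)$ and $A=\mathcal D(0)$. Suppose that $I$ contains a point $x$ of depth $v\ge0$. The intervals of the earlier blocks cover $(x+\gamma,\,y-\gamma]$. By (c), the number of pulls that precede the block is at least

$$V(v)=\int_0^v(\Phi(s)-\gamma)\,|\mathcal D'(s)|\,ds.$$

The block begins within the horizon only if $V(v)<T$. By (a) and (b), the total gap of the sweep's exploitation pulls within the horizon is at most $3\gamma T+H$, where

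$$H=\int\frac v\ell\;c(v)\,|\mathcal D'(v+\gamma\ell)|\;\mathbf 1\{V(v)<T\}\,dv.$$

The integral runs over the non-negative depths of points of $(-1,1]$, so $v/\ell\le2$ throughout.

*Step 3: only $A$ close to $T$ matters.* If $A<Te^{-w}$, then $H\le2A$, which is negligible.

Suppose that $A>Te^w$. By (1), $(\ln D)'\ge\beta$, and hence

$$V(\gamma\ell)\ge(p-\gamma)\,A\,(1-e^{-\beta\gamma})\ge T.$$

No block containing a point of depth $\gamma\ell$ or more begins within the horizon. By (a), every exploitation pull within the horizon has gap at most $4\gamma$, which is again negligible.

It remains to treat the *critical* sweeps, those with $|\ln(A/T)|\le w$. By (1), $-(\ln\mathcal D)'=L(\mathcal D)/L(T)$. For $s\ge0$ this ratio is at most $L(Te^w)/L(T)\le2$. Thus $|\ln(\mathcal D(s)/T)|=O(w)$ for $0\le s\le2w+1$, and Lemma 3.1(ii) shows that the ratio is $1+O(w/\ln T)$ there. Since $w^2/\ln T\to0$, both $\mathcal D(s)$ and $|\mathcal D'(s)|$ equal $(1+o(1))Ae^{-s}$, uniformly on this range.

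Depths beyond $2w$ contribute at most $2\mathcal D(2w)=O(Te^{-w})$ to $H$. For $v\le2w$, we have $V(v)\ge(1-o(1))AU(v)$. Therefore, for some $T'=(1+o(1))T$,

$$H\le O(\gamma T)+\frac{1+o(1)}{\ell}\int_0^\infty ve^{-v}c(v)\;A\,\mathbf 1\{AU(v)\le T'\}\,dv.\tag{2}$$

*Step 4: averaging over the seed.* Summing over sweeps and averaging over $\xi$ amounts to integrating over $z\ge1$. For critical $z$, (1) gives

$$dz=\frac{dA}{\beta AL(A)}=(1+o(1))\frac{dA}{\ell A}.$$

The integral in (2) depends on $z$ only through $A$, and $\int_0^\infty\mathbf 1\{AU(v)\le T'\}\,dA=T'/U(v)$. Hence

$$R_T(\rho)\le(1+o(1))\frac T{\ell^2}\int_0^\infty\psi(v)c(v)\,dv+o\Big(\frac T{L(T)^2}\Big).$$

Finally, $\Phi$ is non-decreasing with values in $[0,1]$, so $\int_0^\infty(\Phi(v+3\gamma\ell)-\Phi(v))\,dv\le3\gamma\ell$. Lemma 3.2 now gives

$$\int_0^\infty\psi\,c\ \le\ J(\Lambda)+\frac{3\gamma\ell}p+\frac{\pi^2\gamma}{6p}=J(\Lambda)+o(1),\tag{3}$$

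which completes the proof. □

### 3.2 With a seed: lower bound

Suppose that an algorithm does well on some instance at horizon $T$. The phases that miss the best arm must then occupy little time. Those phases are typical of a second instance, from which the best arm has been removed. If the algorithm also does well on the second instance, at a shorter horizon, the argument can be repeated. It cannot be repeated indefinitely, because every phase takes at least one pull.

We allow a general width $M(\cdot)$ and real horizons. Pull $s$ occupies the time interval $(s-1,s]$, regret is interpolated linearly, and $M(t)$ means $M(\lceil t\rceil)$. Fix $\lambda,\kappa\in(0,1)$ and $q\in[\rho,1]$, with $q<1$ unless $M\equiv1$. With the convention $0^0=1$, define

$$a(t)=\frac{(1-\rho)q}{\rho}(1-q)^{M(t)-1},\qquad b(t)=\min\{1,\lambda\kappa\,a(t)\},$$

$$\delta(t)=(1-\lambda)\max\Big\{\frac{b(t)}2,\ b(t)-\frac{\sqrt\kappa}2\Big\}>0.$$

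Consider Bernoulli arms $0,1,2,\dots$ with means $y_0\ge y_1\ge\cdots$. Let $P_k$ be the sampling distribution with

$$P_k(k)=\rho,\qquad P_k(k+j)=(1-\rho)\,q\,(1-q)^{j-1}\quad(j\ge1).$$

Each $P_k$ gives an instance in $\mathcal X_\rho$ with $\mu_\rho=y_k$.

**Lemma 3.4.** *Let $u>0$, let $K\ge\max\{1,u\}/\rho$ be an integer, and put $T_k=u\kappa^{k-K}$ for $0\le k\le K$. Fix a restart algorithm of width $M(\cdot)$ and a value of its seed. Let $N_k$ be the expected time in $(0,T_k]$ spent on arms other than $k$ under $P_k$. Then $N_k\ge\delta(T_k)\,T_k$ for some $k<K$.*

*Proof.* Give every phase its own infinite sequence of draws, rewards and coins. Its length $\tau_i\in\{1,2,\dots,\infty\}$ is then defined whether or not the phase is reached. With the seed fixed, the phases are independent.

Call a phase *$k$-lucky* if arm $k$ is among its first $M(T_k)$ draws, and let

$$m_k=\sum_{i=1}^k\mathbb E_{P_k}\big[\min\{\tau_i,T_k\}\,\mathbf 1\{\text{phase $i$ is $k$-lucky}\}\big].$$

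We have $m_0=0$, while $m_K\ge K\rho\min\{1,u\}\ge u>\lambda T_K$. Hence some $k<K$ satisfies

$$m_k\le\lambda T_k\qquad\text{and}\qquad m_{k+1}>\lambda T_{k+1}.$$

Fix this $k$, work under $P_k$, and write "lucky" for "$k$-lucky". Define

$$X=\frac1{T_k}\sum_{i\le k,\ i\text{ lucky}}\min\{\tau_i,T_k\},\qquad Y=\frac1{T_k}\sum_{i\le k+1,\ i\text{ unlucky}}\min\{\tau_i,T_{k+1}\}.$$

Then $\mathbb EX\le\lambda$.

*A lower bound on $\mathbb EY$.* Take any sequence of $M(T_{k+1})$ arms from $\{k+1,k+2,\dots\}$ that contains $k+1$. We compare two probabilities:

- under $P_k$, that a phase begins its draws with this sequence and is unlucky;
- under $P_{k+1}$, that it begins its draws with this sequence.

Each occurrence of arm $k+1$ contributes a factor $(1-\rho)q/\rho\ge1-q$ to the ratio of the first to the second. Every other arm in the sequence contributes $1-q$. Each of the remaining $M(T_k)-M(T_{k+1})$ draws must avoid arm $k$, and contributes $1-\rho\ge1-q$. So the first probability is at least $a(T_k)$ times the second.

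Given the sequence, the law of $\min\{\tau_i,T_{k+1}\}$ depends neither on later draws nor on the sampling distribution. Summing over sequences and phases gives

$$\mathbb EY\ge a(T_k)\,m_{k+1}/T_k\ge\lambda\kappa\,a(T_k)\ge b:=b(T_k).$$

The variable $Y'=bY/\mathbb EY\le Y$ is a sum of independent terms in $[0,\kappa]$. It has mean $b$ and variance at most $\kappa b$. From $\min\{x,1\}\ge x-x^2/4$ we get $\mathbb E\min\{Y',1\}\ge b-(b^2+\kappa b)/4\ge b/2$. From $\min\{x,1\}\ge x-(x-b)_+$ we get $\mathbb E\min\{Y',1\}\ge b-\frac12\mathbb E|Y'-b|\ge b-\sqrt\kappa/2$. Thus

$$\mathbb E\min\{Y,1\}\ge\delta(T_k)/(1-\lambda).\tag{4}$$

*The time taken by unlucky phases.* An unlucky phase does not pull arm $k$ during $(0,T_k]$. If every unlucky phase among the first $k+1$ has ended by time $T_k$, these phases occupy time at least $T_kY$. Otherwise, every lucky phase that runs before time $T_k$ has index at most $k$, so lucky phases occupy time at most $T_kX$. In either case, the fraction of $(0,T_k]$ occupied by unlucky phases is at least

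$$\min\{Y,(1-X)_+\}\ \ge\ \min\{Y,1\}\cdot(1-X)_+.$$

Let $\zeta_i=\min\{\tau_i,T_k\}$ if phase $i$ is unlucky, and $\zeta_i=-\min\{\tau_i,T_k\}$ if it is lucky. Both factors on the right are bounded non-decreasing functions of the independent variables $\zeta_1,\dots,\zeta_{k+1}$. Any two such functions are non-negatively correlated (Harris's inequality; see Esary et al., 1967). Combining (4) with $\mathbb E(1-X)_+\ge1-\lambda$ gives $N_k\ge\delta(T_k)T_k$. □

The seed can hide which link of the chain fails, but it cannot prevent some link from failing. This is the source of the square root in the next theorem.

**Theorem 3.5.** *[Lower bound] For every restart algorithm of width $M(\cdot)$ and every $n\ge1$,*

$$\int_n^{n\kappa^{-\lceil n/\rho\rceil}}\sqrt{\frac{R^{\mathcal X}_t(\rho)}{t\,\delta(t)}}\ \frac{dt}t\ \ge\ \ln\frac1\kappa.\tag{5}$$

*Consequently,*

$$\limsup_{T\to\infty}\frac{R^{\mathcal X}_T(\rho)\,L(T)^2}{T\,\delta(T)}\ \ge\ \ln^2\frac1\kappa.\tag{6}$$

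*Proof.* Write $r(t)=R^{\mathcal X}_t(\rho)/(t\,\delta(t))$. This is positive, since the first pull can be suboptimal. Let $K=\lceil n/\rho\rceil$, take $u\in[\kappa n,n]$, and define $T_k$ as in Lemma 3.4. Put $S=\sum_{k<K}\sqrt{r(T_k)}$ and choose the means by

$$y_0=1,\qquad y_k-y_{k+1}=\Delta_k:=\sqrt{r(T_k)}/S\quad(k<K),\qquad y_j=0\quad(j\ge K).$$

These means do not depend on the realised seed. By Lemma 3.4, $\sum_{k<K}N_k/(\delta(T_k)T_k)\ge1$ for every seed.

Under $P_k$, each pull of an arm other than $k$ costs at least $\Delta_k$, and no pull has negative cost. The average of $N_k$ over the seed is therefore at most $R^{\mathcal X}_{T_k}(\rho)/\Delta_k$. It follows that

$$1\le\sum_{k<K}\frac{r(T_k)}{\Delta_k}=S^2.$$

Thus $\sum_{j=1}^K\sqrt{r(u\kappa^{-j})}\ge1$ for all $u\in[\kappa n,n]$. Integrating against $du/u$ gives (5).

The upper limit in (5) is at most $e^{Cn}$ for some $C=C(\rho,\kappa)\ge1$. By Lemma 3.1(i),

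$$\int_n^{e^{Cn}}\frac{dt}{tL(t)}=1+G(Cn)-G(n)\le1+\frac{\ln C}{L(n)}\longrightarrow1.$$

So (5) forces $\limsup_{t\to\infty}L(t)\sqrt{r(t)}\ge\ln(1/\kappa)$. Since $R^{\mathcal X}_t(\rho)$ is non-decreasing in $t$ and $\delta(t)=\delta(\lceil t\rceil)$, the same holds along the integers. □

We can now prove the main result.

**Theorem 3.6.** *[Optimal quantile-regret] There are absolute constants $c_1,c_2>0$ such that, for every constant width $M\ge1$ and every $\rho\in(0,1)$,*

$$c_1(\Lambda+\Lambda^2)\le c^\star(\rho,M)\le c_2(\Lambda+\Lambda^2).$$

*Moreover, as $\Lambda\to\infty$ (equivalently, as $\rho M\to0$),*

$$\Lambda^2-O(\Lambda\ln\Lambda)\le c^\star(\rho,M)\le\Lambda^2+4\pi^2/3.$$

*Proof.* Letting $\beta\uparrow1/2$ in Theorem 3.3 gives $c^\star\le4J(\Lambda)$, which implies both upper bounds.

For the lower bounds, take $q=\max\{\rho,1/M\}$. Now $a$, $b$ and $\delta$ are constants, and (6) gives $c^\star\ge\delta\ln^2(1/\kappa)$. There are two cases.

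- If $\rho\ge1/M$, then $a=1-p$ and $p\ge1-1/e$.
- If $\rho<1/M$, then $a\ge(1-p)/(e\rho M)$ and $p\ge(1-1/e)\rho M$.

In both cases, $a\ge(1-p)/(5p)=(e^\Lambda-1)/5$.

For large $\Lambda$, choose $\lambda=1/\Lambda$ and $\kappa=5\Lambda/(e^\Lambda-1)$. Then $b=1$, $\delta=1-O(1/\Lambda)$ and $\ln(1/\kappa)=\Lambda-\ln\Lambda-O(1)$. Hence $c^\star\ge\Lambda^2-O(\Lambda\ln\Lambda)$.

For the remaining, bounded, values of $\Lambda$, choose $\lambda=\kappa=1/2$. Then $\delta\ge\frac14\min\{1,\Lambda/20\}$, so $c^\star=\Omega(\Lambda)$. □

### 3.3 Without a seed

Private coins, however many, cannot replace the single shared number $\xi$.

**Theorem 3.7.** *Fix $M\ge1$ and $\rho\in(0,1)$. Every seedless restart algorithm of width $M$ satisfies*

$$\limsup_{T\to\infty}R^{\mathcal X}_T(\rho)\,L(T)/T\ge c_3\Lambda$$

*for an absolute constant $c_3>0$. Conversely, SWEEP with any fixed value of $\xi$ has $\overline R_T(\rho)\le(J(\Lambda)+o(1))\,T/(\beta L(T))$.*

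*Proof.* In the proof of Theorem 3.5, take $S=\sum_{k<K}r(T_k)$ and $\Delta_k=r(T_k)/S$ instead. As there is only one seed, Lemma 3.4 gives a $k$ with $r(T_k)\ge\Delta_k$, so $S\ge1$. The same integration yields $\limsup L(t)r(t)\ge\ln(1/\kappa)$. The parameter choices in Theorem 3.6 make $\delta\ln(1/\kappa)=\Omega(\Lambda)$.

For the converse, Steps 1–3 in the proof of Theorem 3.3 hold for each fixed $\xi$. The critical values of $z$ form an interval of length $(2+o(1))w/\ell<1$, so at most one sweep is critical. In (2), bound $A\,\mathbf 1\{AU(v)\le T'\}$ by $T'/U(v)$ and apply (3). □

Regret on $\mathcal X_\rho$ is non-negative for every seed. Hence the $T/L(T)$ lower bound persists, with a smaller constant, whenever some value of the seed has positive probability. In particular, no fixed number of shared random bits improves the order.

### 3.4 With growing width

We next ask how many arms a phase must be allowed before polynomial rates become possible.

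**Corollary 3.8.** *Every restart algorithm of width $M(\cdot)$ satisfies*

$$R^{\mathcal X}_T(\rho)\ge\frac{(1-\rho)^{M(T)}\,T}{34\,L(T)^2}$$

*for infinitely many $T$. In particular, if $\overline R_T(\rho)\le T^{\alpha+o(1)}$, then*

$$\limsup_{T\to\infty}\frac{M(T)}{\ln T}\ge\frac{1-\alpha}{\ln(1/(1-\rho))}.$$

*Proof.* Take $q=\rho$ and $\lambda=\kappa=1/2$ in (6). Then $\delta(T)\ge(1-\rho)^{M(T)}/16$, and $(\ln2)^2/16>1/34$. The second claim follows by taking logarithms. □

An algorithm that never restarts misses the top quantile with probability $(1-\rho)^{M(T)}$ when that quantile has mass exactly $\rho$. By the corollary, restarts can reduce the resulting loss by at most a factor of order $L(T)^2$, however many arms they sample in total.

QRM1 can be viewed as a single unending phase of width $M(T)=(1+o(1))\ln T/(2\rho)$, and it attains $\alpha=1/2$. Among restart algorithms with this exponent, its width is therefore optimal up to the factor $\rho^{-1}\ln\frac1{1-\rho}$, which tends to 1 as $\rho\to0$.

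### 3.5 Quantile-regret on a fixed instance

So far, the hard instance has varied with the horizon. Allowing instance-dependent constants does not give a better rate.

**Proposition 3.9.** *Fix $\rho\in(0,1)$, a restart algorithm of constant width $M$, and a positive function $g(T)=o(T/L(T)^2)$. Then some instance in $\mathcal X_\rho$ has $\limsup_TR_T(\rho)/g(T)=\infty$.*

*Proof.* Identify a Bernoulli instance with the law $P$ of its means, and let $\mu^*(P)$ be the top of its support. Suppose that $P_n\in\mathcal X_\rho$ converge weakly to $P$. Any limit point $y$ of $\mu^*(P_n)$ satisfies $P(\{y\})\ge\rho$ and $P((y,1])=0$. So $\mathcal X_\rho$ is compact in the weak topology, and $\mu^*$ is continuous on it. The expected reward of $T$ pulls is a polynomial in the first $T$ moments of $P$. Hence $R_T(\rho)$ is continuous on $\mathcal X_\rho$.

Suppose that the proposition fails. By Baire's theorem, there are a constant $C$ and a non-empty open set $O\subseteq\mathcal X_\rho$ on which $R_T(\rho)\le Cg(T)$ for all $T$.

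Write $\mathrm{Dirac}(y)$ for the point mass at $y$. Consider the laws $\vartheta\,\mathrm{Dirac}(y)+(1-\vartheta)Q$ in which $\rho<\vartheta<1$ and $Q$ is supported on $[0,y-\eta]$ for some $\eta\in(0,y]$. They are dense in $\mathcal X_\rho$, so $O$ contains one of them. After decreasing $\eta$, it contains $\vartheta P'+(1-\vartheta)Q$ for every $P'\in\mathcal X_{\rho/\vartheta}$ supported on $[y-\eta,y]$.

Given any instance $P\in\mathcal X_{\rho/\vartheta}$, simulate the algorithm as follows. With probability $\vartheta$, a requested arm is a real arm drawn from $P$, and each of its rewards $x$ is reported as a Bernoulli$(y-\eta+\eta x)$ variable. Otherwise, it is a fictitious arm with mean drawn from $Q$. When a fictitious arm is pulled, the simulator generates the reward itself and pulls a spare real arm drawn for that phase.

The simulator is a restart algorithm of width $M+1$, and the simulated instance lies in $O$. The simulated gap of a real arm is $\eta$ times its true gap. The gap of a fictitious arm is at least $\eta\mu^*(P)$, and hence at least $\eta$ times the gap of the spare arm. The simulator therefore has $R^{\mathcal X}_T(\rho/\vartheta)\le Cg(T)/\eta$ for all $T$, which contradicts (6). □

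## 4 CONCLUSION

Anytime policies that forget their discarded arms do admit distribution-free, finite-time bounds on quantile-regret, as Roy Chaudhuri and Kalyanakrishnan (2018) anticipated. However, no constant number of arms per phase brings these bounds near those of QRM1 and QRM2. The optimal order is $T/L(T)^2$ with a shared seed and $T/L(T)$ without one, and polynomial rates require logarithmically many arms per phase.

Our results concern rates. The lower-order terms in Theorem 3.3 decay very slowly, and we do not propose SWEEP as a practical method. Two constants remain undetermined: the exact value of $c^\star(\rho,M)$ when $\rho M$ is bounded away from zero, and the exact constant for seedless algorithms.
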